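\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\calclayout

\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\SS{{\mathcal S}}
\def\KK{{\mathcal K}}
\def\LL{{\mathcal L}}
\def\EE{{\mathbb E}}
\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\GGG{{\mathbf G}}
\def\AAA{{\mathbf A}}
\def\PPP{{\mathbf P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Long horizon approximations]{Long horizon approximations for convex Markov decision processes with bounded turnover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tangent and interpolation schemes for convex Markov decision processes lose accuracy at every step, so their grids grow like a power of the horizon. This paper shows that, for linear dynamics and piecewise linear convex rewards in a fixed dimension, the horizon can be traded for the turnover $D$, a bound on the expected mass moved between coordinates. When the value functions are $1$-Lipschitz, linear programs give lower and upper bounding functions and a randomized policy with additive accuracy $\varepsilon$. For finitely supported rational data, the running time is polynomial in the input length, $D$, $1/\varepsilon$ and the \emph{logarithm} of the effective horizon. Stopping problems with non-negative substochastic dynamics need no horizon at all. This gives an additive fully polynomial approximation scheme for undiscounted reachability in partially observable processes with a fixed number of hidden states and a bounded expected number of hidden state changes. Unless $\mathrm{P}=\mathrm{NP}$, the general result cannot be made polynomial in $\log D$, in $\log(1/\varepsilon)$, or in the dimension.
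\end{abstract}

\maketitle

\section{Introduction}

Many Markov decision processes have convex value functions. Bermudan options are one example, and partially observable processes are another \cite{smallwood}. Building on \cite{hlr,hinz}, Yee \cite{yee} bounds such functions from below by tangents and from above by interpolation. The discounted case is treated in \cite{yee2}, and partial observation is left in \cite{yee} for future work. These schemes make a one-sided error each time the Bellman operator is applied, and the errors add up. The grid must therefore be refined as the horizon grows. This paper asks whether that cost belongs to the problem or to the method.

The usual guarantees all pay it. Grid methods for partially observable processes \cite{lovejoy} use about $(T/\varepsilon)^{d-1}$ points for $T$ steps and $d$ hidden states; see \cite{asadi} for a recent instance. At a fixed total accuracy, the iteration bounds for dual dynamic programming in \cite{lan,zhangsun} contain a power of $T$ whose exponent grows with the dimension. The standard error bound for approximate linear programming \cite{schweitzer,defarias} is proportional to $1/(1-\gamma)$ for a discount factor $\gamma$. When $\gamma$ is written in binary, this effective horizon can be exponential in the input length. Without discounting, the value of a partially observable process cannot in general be approximated by any algorithm \cite{madani}.

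This paper considers states in $\RR^d$ that are multiplied at each step by a random matrix, whose law depends on the action and on a finite mode. Rewards are piecewise linear and convex, and are scaled so that the value functions are $1$-Lipschitz. Let $H$ be the effective horizon and let $D$ bound the expected mass carried by off-diagonal entries under any policy. For fixed $d$, Theorem \ref{thmMain} attains accuracy $\varepsilon$ with
\[
O\Bigg(\bigg(\frac{1+D}{\varepsilon}\,\log^{3/2}\frac{2H(1+D)}{\varepsilon}\bigg)^{d-1}\Bigg)
\]
grid points per mode. The disturbances need no density and no compact support. If they have finite support and the data are rational, the running time is polynomial in the input length, $\log H$, $D$ and $1/\varepsilon$. Options on assets with multiplicative returns have $D=0$, including the example in \cite{yee}. For stopping problems with non-negative substochastic dynamics, Theorem \ref{thmStop} removes $H$ altogether.

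Under partial observation, $D$ bounds the expected number of changes of the hidden state. The case $D=0$ is known as a multiple-environment process. Its undiscounted value was approximated in double exponential space in \cite{raskin,chatterjee} and in exponential space in \cite{bordais}. Approximability for the larger posterior-deterministic class was shown in \cite{fijalkow}. Some of these papers treat more general objectives than reachability. For reachability, Theorem \ref{thmPomdp} extends approximability to every process with a known finite $D$, and gives time polynomial in the input length, $D$ and $1/\varepsilon$ when the number of hidden states is fixed. The author knows of no earlier bound of this form, even for $D=0$.

The method starts from the fact that a random rescaling of the coordinates commutes with diagonal matrices. Smoothing by such a rescaling is therefore paid for once, apart from a charge proportional to the turnover. Smoothed functions can then be handled on a coarse grid with exponentially small error. Several ingredients are known. Averaging a supersolution of the Bellman equation is Krylov's idea \cite{krylov,krylov2}, and a related use of independent noise appears in \cite{pomatto}. Lemma \ref{lemGauss} is the convolution property of discrete Gaussians from lattice cryptography \cite{regev,peikert}. The policy is an approximate intertwining in the spirit of \cite{rogers}. Discarding unlikely hidden states, as in Section \ref{secStop}, is a familiar device in the work cited in the previous paragraph.

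Section \ref{secModel} describes the model and Section \ref{secApprox} sets up a linear program. Section \ref{secLower} turns its multipliers into a policy, which gives lower bounds. Section \ref{secUpper} gives upper bounds. Section \ref{secSpeed} proves the complexity results and their limits, and Section \ref{secApp} gives two applications.

\section{Markov decision process}\label{secModel}

The state $(P_t,Z_t)$ consists of a mode in a finite set $\PPP$ and a vector in $\RR^d$. Actions belong to a finite set $\AAA$. Taking action $a$ in state $(p,z)$ earns $\ip{c_{p,a}}{z}$. A mode $P'$ and a $d\times d$ matrix $W$ are then drawn from a joint law that depends only on $(p,a)$, and the next state is $(P',Wz)$. The transition operator is
\[
\KK^a v(p,z)=\EE[v(P',Wz)].
\]
A policy chooses each action from the past actions, modes and matrices, and may use private randomness. For a given starting state this includes all feedback policies.

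Convex piecewise linear rewards are covered by making the choice of a piece part of the action. Affine terms are covered by an extra coordinate. A discount factor is absorbed in $W$, termination is $W=0$, and a finite horizon is obtained by including time in the mode.

Throughout, $\|\cdot\|$ is the $\ell_1$ norm. The \emph{turnover} of a step is
\[
\tau(p,z,a)=\EE\sum_{i\neq j}|W_{ij}|\,|z_j|.
\]
In particular, additive terms in the dynamics count as turnover. The following assumptions are made for every policy $\pi$ and every starting state $(p,z)$.

\begin{assumption}\label{assH}
$\sum_{t\geq0}\EE\|Z_t\|\leq H\|z\|$.
\end{assumption}

\begin{assumption}\label{assL}
The expected total reward satisfies $|v^\pi(p,z)|\leq\|z\|$.
\end{assumption}

\begin{assumption}\label{assD}
$\sum_{t\geq0}\EE\,\tau(P_t,Z_t,a_t)\leq D\|z\|$, where $a_t$ is the action at time $t$.
\end{assumption}

\subsection{Convex value functions}

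The reward of a policy is linear in the starting vector, so $v^\pi(p,z)=\ip{\beta}{z}$ for some $\beta\in\RR^d$. Call $\beta$ the \emph{reward vector} of the policy. Assumption \ref{assL} says that all reward vectors lie in $[-1,1]^d$. Equivalently, the convex and positively homogeneous value function $v^*(p,z)=\sup_\pi v^\pi(p,z)$ is $1$-Lipschitz in $z$. The supremum can be taken over countably many policies, and following a first action by a nearly optimal one of these gives
\begin{equation}\label{bellman}
v^*(p,z)\geq\ip{c_{p,a}}{z}+\KK^av^*(p,z).
\end{equation}
Assumptions \ref{assH} and \ref{assL} also give the crude bounds
\begin{equation}\label{crude}
\EE\|Wz\|\leq H\|z\|,\qquad \tau(p,z,a)\leq H\|z\|,\qquad |\ip{c_{p,a}}{z}|\leq2H\|z\|.
\end{equation}
The second follows by applying the first to each unit vector.

For $u\in\RR^d$, write $e^uz=(e^{u_1}z_1,\dots,e^{u_d}z_d)$. Turnover enters the analysis through the inequality
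\begin{equation}\label{commute}
\|We^uz-e^uWz\|\leq\sum_{i\neq j}|W_{ij}|\,|z_j|\,|e^{u_i}-e^{u_j}|.
\end{equation}

\section{Approximation}\label{secApprox}

Fix $\delta\in(0,1/2]$ and set
\[
\eta=\frac{\kappa\delta^2}{H^2},\qquad h=\log(1+1/n),
\]
where $n$ is an integer between $\delta^{-1}\sqrt{\log(1/\eta)}$ and twice that number. The constants $C$ and those implied by $O(\cdot)$ depend only on $d$. The number $\kappa=\kappa(d)\in(0,1]$ is taken so small that the error terms $O(\eta H)$ in the proofs of Theorems \ref{thmFeasible} and \ref{thmLower} are at most $\delta/H$.

Let $g$ be the density on $\RR^d$ of independent normal variables with mean $-\delta^2/2$ and variance $\delta^2$, and let $g_2=g*g$. Under either density each $e^{u_i}$ has mean one. If $Y$ has density $g_2$, then
\begin{equation}\label{four}
\EE|e^{Y_i}-e^{Y_j}|\leq\big(2(e^{2\delta^2}-1)\big)^{1/2}\leq4\delta.
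\end{equation}
A \emph{lattice} will mean a translate $\LL$ of $h\ZZ^d$. Let $G_\LL$ and $G^{(2)}_\LL$ be the probability laws on $\LL$ proportional to $g$ and $g_2$.

\begin{lemma}\label{lemGauss}
Let $\LL$ and $\LL'$ be lattices.
\begin{itemize}
\item[(a)] If $V$ has law $G_\LL$ or $G^{(2)}_\LL$, or density $g$ or $g_2$, then $\EE e^{V_i}=1+O(\eta)$ and $\EE|e^{V_i}-1|=O(\delta)$.
\item[(b)] If $V\sim G_\LL$ and $U\sim g$ are independent, then $V+U$ has density $(1+O(\eta))g_2$.
\item[(c)] If $V\sim G_\LL$ and, given $V$, $V'\sim G_{\LL'-V}$, then $V+V'$ has law $(1+O(\eta))G^{(2)}_{\LL'}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $q$ be a normal density on $\RR$ with variance at least $\delta^2/2$. Poisson summation gives, for every $y$,
\[
\Big|h\sum_{k\in\ZZ}q(hk-y)-1\Big|\leq2\sum_{k\geq1}e^{-\pi^2\delta^2k^2/h^2}\leq\eta.
\]
So $G_\LL(u)=(1+O(\eta))h^dg(u)$, and likewise for $G^{(2)}_\LL$. Multiplying a normal density by $e^u$ or $e^{2u}$ gives a multiple of a normal density with the same variance. The first two moments of $e^{V_i}$ therefore agree with their continuous counterparts up to $O(\eta)$. Since $\eta\leq\delta^2$, this proves (a).

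As a function of $u$, the ratio $g(u)g(y-u)/g_2(y)$ is a product of normal densities with variance $\delta^2/2$. Hence
\[
h^d\sum_{u\in\LL}g(u)g(y-u)=(1+O(\eta))g_2(y),\qquad y\in\RR^d,
\]
which gives (b) and (c).
\end{proof}

Let $\GGG$ be the set of vectors whose coordinates are all zero or of the form $\pm e^{hk}$ with $k\in\ZZ$. For $z\in\RR^d$, put $\LL(z)=h\ZZ^d-y$, where $y_i=\log|z_i|$ if $z_i\neq0$ and $y_i=0$ otherwise. Then
\[
X(z)=e^Vz,\qquad V\sim G_{\LL(z)},
\]
is a random point of $\GGG$. Define $\Gamma f(z)=\EE f(X(z))$, and define $\Gamma_2$ in the same way with $G^{(2)}_{\LL(z)}$.

The finite grid $\GGG^{(m)}$ consists of the $x\in\GGG$ with $\|x\|_\infty=1$ whose non-zero coordinates have modulus at least $\eta$. Its size is
\begin{equation}\label{size}
m\leq2d\big(2h^{-1}\log(1/\eta)+3\big)^{d-1}=O\Big(\big(\delta^{-1}\log^{3/2}(H/\delta)\big)^{d-1}\Big).
\end{equation}
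For non-zero $x\in\GGG$, obtain $\widehat x\in\GGG^{(m)}$ from $x/\|x\|_\infty$ by setting the coordinates of modulus below $\eta$ to zero. Then
\begin{equation}\label{retract}
\big\|x-\|x\|_\infty\widehat x\big\|\leq d\eta\|x\|.
\end{equation}
A function $\varphi$ on $\GGG^{(m)}$ is extended to $\RR^d$ by the positive linear operator
\[
\SS\varphi(z)=\EE\big[\|X(z)\|_\infty\,\varphi(\widehat{X(z)})\big],\qquad\SS\varphi(0)=0.
\]
All these operators act on each mode separately.

\begin{lemma}\label{lemOp}
Let $f:\RR^d\to\RR$ be positively homogeneous and $1$-Lipschitz.
\begin{itemize}
\item[(a)] $\SS f(z)=\Gamma f(z)+O(\eta)\|z\|$. Both $\Gamma f(z)$ and $\Gamma_2f(z)$ equal $f(z)+O(\delta)\|z\|$.
\item[(b)] $|\Gamma f(z)-\Gamma f(z')|\leq\|z-z'\|+O(\eta)(\|z\|+\|z'\|)$.
\item[(c)] For any lattice $\LL$ and $V\sim G_\LL$, $\EE\,\Gamma f(e^Vz)=\Gamma_2f(z)+O(\eta)\|z\|$.
\end{itemize}
\end{lemma}

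\begin{proof}
Part (a) follows from \eqref{retract} and Lemma \ref{lemGauss}(a).

The coordinates of $X(z)$ are independent. For $z_i>0$, the probability that $X_i(z)=e^{hk}$ is proportional to $\exp(-(hk-\log z_i+\delta^2/2)^2/2\delta^2)$. This family has a monotone likelihood ratio. Since $X_i(z)$ has the sign of $z_i$, it is stochastically increasing in $z_i$ on all of $\RR$. The monotone coupling gives
\[
\EE|X_i(z)-X_i(z')|=|\EE X_i(z)-\EE X_i(z')|\leq|z_i-z_i'|+O(\eta)(|z_i|+|z_i'|),
\]
and (b) follows.

Finally, $\LL(e^Vz)$ agrees with $\LL(z)-V$ in the coordinates where $z$ is non-zero, and the other coordinates play no role. So (c) follows from Lemma \ref{lemGauss}(c).
\end{proof}

Fix a starting state $(p_0,z_0)$ with $z_0\neq0$. The unknowns of the following linear program are a slope $\alpha_{p,x}\in[-1,1]^d$ and a number $\varphi(p,x)$ for each $p\in\PPP$ and $x\in\GGG^{(m)}$. Write
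\[
\psi(p,x)=\ip{\alpha_{p,x}}{x},\qquad \Delta(p,x,a)=4\delta\,\tau(p,x,a)+\delta\|x\|/H.
\]
The program is to minimize $\SS\varphi(p_0,z_0)$ subject to
\begin{align}
\varphi(p,x)&\geq\ip{\alpha_{p,x'}}{x},\label{lp1}\\
\SS\psi(p,x)&\geq\ip{c_{p,a}}{x}+\KK^a\SS\varphi(p,x)-\Delta(p,x,a)\label{lp2}
\end{align}
for all $p\in\PPP$, $a\in\AAA$ and $x,x'\in\GGG^{(m)}$. Unlike in the modified Bellman recursion of \cite{yee}, the operator $\SS$ appears on both sides of \eqref{lp2}. This is what stops its error from accumulating.

\begin{theorem}\label{thmFeasible}
Under Assumptions \ref{assH} and \ref{assL}, the program has a finite optimal value $\ell(p_0,z_0)$.
\end{theorem}

\begin{proof}
The objective is bounded below by \eqref{lp1}, so only feasibility is needed. Let $f(p,z)=\EE v^*(p,e^Uz)$ and $F(p,z)=\EE v^*(p,e^Yz)$, where $U\sim g$ and $Y\sim g_2$. The function $f(p,\cdot)$ is convex, positively homogeneous and $1$-Lipschitz. Take $\varphi=f$ and let $\alpha_{p,x}$ be a subgradient of $f(p,\cdot)$ at $x$. Then $\psi=f$ on the grid and \eqref{lp1} holds.

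Lemmas \ref{lemGauss}(b) and \ref{lemOp}(a) give $\SS f(p,z)=F(p,z)+O(\eta)\|z\|$.  Apply \eqref{bellman} at $e^Yx$, take expectations, and use \eqref{commute} and \eqref{four}:
\[
F(p,x)\geq\ip{c_{p,a}}{x}+\EE v^*(P',We^Yx)\geq\ip{c_{p,a}}{x}+\KK^aF(p,x)-4\delta\,\tau(p,x,a).
\]
By \eqref{crude}, replacing $F$ with $\SS f$ costs $O(\eta H)\|x\|$. So \eqref{lp2} holds.
\end{proof}

\section{Lower bounds}\label{secLower}

A policy that is greedy for an approximate value function can repeat its error at every step. The policy below is built from the multipliers of the program instead. Let $\nu(p,x,x')\geq0$ and $\mu(p,x,a)\geq0$ be optimal multipliers for \eqref{lp1} and \eqref{lp2}. By linear programming duality,
\begin{multline}\label{lagrange}
\ell(p_0,z_0)\leq\SS\varphi(p_0,z_0)+\sum_{p,x,x'}\nu(p,x,x')\big(\ip{\alpha_{p,x'}}{x}-\varphi(p,x)\big)\\
+\sum_{p,x,a}\mu(p,x,a)\big(\ip{c_{p,a}}{x}+\KK^a\SS\varphi(p,x)-\Delta(p,x,a)-\SS\psi(p,x)\big)
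\end{multline}
for all slopes in $[-1,1]^d$ and all $\varphi$, whether feasible or not.

The policy keeps in memory a grid point $x^\circ\in\GGG^{(m)}$ and an offset $U\in\RR^d$. Initially $x^\circ=\widehat{X(z_0)}$, and $U\sim g$ is drawn independently. In mode $p$ it proceeds as follows.
\begin{enumerate}
\item Draw $x'\in\GGG^{(m)}$ with probability proportional to $\nu(p,x^\circ,x')$.
\item Among the triples $(x,a,V)\in\GGG^{(m)}\times\AAA\times h\ZZ^d$ with $\widehat{e^Vx}=x'$, draw one with probability proportional to $\mu(p,x,a)\,g(V)\,\|e^Vx\|_\infty$. Put $Y=U+V$.
\item Take action $a$ and observe $(P',W)$.
\item Draw $V'\in\LL(Wx)$ with probability proportional to $g(V')g(Y-V')$. The new memory is $\widehat{e^{V'}Wx}$ and $U'=Y-V'$.
\end{enumerate}
If all the weights in a draw vanish, or if $Wx=0$, a fixed arbitrary choice is made.

\begin{theorem}\label{thmLower}
Under Assumptions \ref{assH} and \ref{assL}, this policy $\pi$ satisfies
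\[
v^*(p_0,z_0)\geq v^\pi(p_0,z_0)\geq\ell(p_0,z_0)-C\delta\|z_0\|.
\]
\end{theorem}

\begin{proof}
Starting the procedure at step 1, 2 or 3 with given data defines a policy. Denote the reward vectors by $\beta_1(p,x^\circ,U)$, $\beta_2(p,x',U)$ and $\beta_3(p,x,a,Y)$. They all lie in $[-1,1]^d$. With $U\sim g$, set
\[
\alpha_{p,x'}=\EE[e^U\beta_2(p,x',U)],\qquad\varphi(p,x)=\EE\ip{\beta_1(p,x,U)}{e^Ux}.
\]
These slopes lie in $[-1,1]^d$ because $\EE e^{U_i}=1$. Substitute them into \eqref{lagrange}.

1) By step 1, $\beta_1(p,x,U)$ is the $\nu(p,x,\cdot)$-weighted average of the vectors $\beta_2(p,x',U)$ whenever these weights are not all zero. So the first sum in \eqref{lagrange} vanishes.

2) Fix $p$. Note that $\LL(x)=h\ZZ^d$ for $x\in\GGG$. Let $V\sim G_{h\ZZ^d}$ and $U\sim g$ be independent, and put $x'=\widehat{e^Vx}$ and $Y=U+V$. The definition of $\SS$ gives
\[
\sum_{x,a}\mu(p,x,a)\,\SS\psi(p,x)=\sum_{x,a}\mu(p,x,a)\,\EE\big[\|e^Vx\|_\infty\ip{\beta_2(p,x',U)}{e^Ux'}\big].
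\]
Group the terms on the right by the value of $x'$. Their weights are those of step 2, and $\beta_2(p,x',U)$ is the average of $\beta_3(p,x,a,U+V)$ under these weights. So $\beta_2$ can be replaced by $\beta_3$ without changing the sum. By \eqref{retract},
\begin{equation}\label{bayes}
\sum_{x,a}\mu(p,x,a)\,\SS\psi(p,x)=\sum_{x,a}\mu(p,x,a)\big(\EE\ip{\beta_3(p,x,a,Y)}{e^Yx}+O(\eta)\|x\|\big).
\end{equation}

3) Now fix $(p,x,a)$ and run steps 3 and 4 from this $Y$, which is independent of $(P',W)$. Let $\beta'$ be the value of $\beta_1$ at the new mode and memory. Then $\beta_3=c_{p,a}+\EE[W^\top\beta'\mid Y]$. By Lemma \ref{lemGauss}(b), $Y$ has density $(1+O(\eta))g_2$. So \eqref{crude}, \eqref{commute} and \eqref{four} give
\[
\EE\ip{\beta_3}{e^Yx}\geq\ip{c_{p,a}}{x}+\EE\ip{\beta'}{e^YWx}-4\delta\,\tau(p,x,a)-O(\eta H)\|x\|.
\]
Condition on $(P',W)$ with $Wx\neq0$. Step 4 samples the product law $G_{\LL(Wx)}\otimes g$ conditionally on the sum of its two components. By Lemma \ref{lemGauss}(b), that sum has the same density as $Y$ up to a factor $1+O(\eta)$. Hence $(V',U')$ has the product law up to such a factor. Since $e^YWx=e^{U'}e^{V'}Wx$, the definition of $\varphi$ and \eqref{retract} yield
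\[
\EE[\ip{\beta'}{e^YWx}\mid P',W]=\SS\varphi(P',Wx)+O(\eta)\|Wx\|.
\]
Both sides vanish when $Wx=0$. Together with \eqref{bayes} and the definition of $\Delta$, this shows that the second sum in \eqref{lagrange} is at most zero.

4) Therefore $\ell(p_0,z_0)\leq\SS\varphi(p_0,z_0)$. Evaluate $\beta_1$ at the initial mode and memory. Then
\[
\SS\varphi(p_0,z_0)=\EE\ip{\beta_1}{e^UX(z_0)}+O(\eta)\|z_0\|,\qquad v^\pi(p_0,z_0)=\EE\ip{\beta_1}{z_0}.
\]
These differ by $O(\delta)\|z_0\|$ by Lemma \ref{lemGauss}(a).
\end{proof}

\section{Upper bounds}\label{secUpper}

Constraint \eqref{lp2} is imposed only on a coarse grid. Smoothing it a second time extends it to every state.

\begin{theorem}\label{thmUpper}
Under Assumptions \ref{assH}, \ref{assL} and \ref{assD},
\[
v^*(p_0,z_0)\leq\ell(p_0,z_0)+C\delta(1+D)\|z_0\|.
\]
\end{theorem}

\begin{proof}
Take an optimal solution and set $f(p,z)=\max_x\ip{\alpha_{p,x}}{z}$. This function is positively homogeneous and $1$-Lipschitz, and $\psi\leq f\leq\varphi$ on the grid. Since $\SS$ is positive, \eqref{lp2} remains true with $f$ in place of both $\psi$ and $\varphi$.

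Fix $(p,a)$ and put
\[
R(x)=\Gamma f(p,x)-\ip{c_{p,a}}{x}-\KK^a\Gamma f(p,x)+4\delta\,\tau(p,x,a).
\]
Lemma \ref{lemOp}(a) gives
\begin{equation}\label{residual}
R(x)\geq-C\delta\|x\|/H
\end{equation}
for $x\in\GGG^{(m)}$. Now $R(e^{hk}x)=e^{hk}R(x)$ for $k\in\ZZ$. By \eqref{crude}, \eqref{retract} and Lemma \ref{lemOp}(b), replacing a non-zero $x\in\GGG$ with $\|x\|_\infty\widehat x$ changes $R(x)$ by $O(\eta H)\|x\|$. So \eqref{residual} holds on all of $\GGG$, with a larger $C$.

Let $z\in\RR^d$ be arbitrary. Apply \eqref{residual} at $x=e^Vz$, where $V\sim G_{\LL(z)}$ is independent of $(P',W)$, and take expectations. Write $F=\Gamma_2f$. By Lemma \ref{lemOp}(c), the first term of $R$ has mean $F(p,z)+O(\eta)\|z\|$. By Lemma \ref{lemGauss}(a), the reward has mean $\ip{c_{p,a}}{z}+O(\eta H)\|z\|$ and the turnover has mean at most $C\tau(p,z,a)$. For the remaining term, Lemma \ref{lemOp}(b) and \eqref{commute} give
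\[
\EE\,\Gamma f(P',We^Vz)\geq\EE\,\Gamma f(P',e^VWz)-C\delta\,\tau(p,z,a)-O(\eta H)\|z\|.
\]
Lemma \ref{lemOp}(c) holds for any lattice, so it applies at the point $Wz$ with the lattice $\LL(z)$. The expectation on the right is therefore $\KK^aF(p,z)+O(\eta H)\|z\|$. Altogether,
\[
F(p,z)\geq\ip{c_{p,a}}{z}+\KK^aF(p,z)-C\delta\big(\tau(p,z,a)+\|z\|/H\big)
\]
for all $p$, $z$ and $a$.

Sum this inequality along any policy. Assumption \ref{assH} gives $\EE|F(P_t,Z_t)|\to0$, and Assumptions \ref{assH} and \ref{assD} bound the summed errors. Hence
\[
v^*(p_0,z_0)\leq F(p_0,z_0)+C\delta(1+D)\|z_0\|.
\]
Finally, $F(p_0,z_0)\leq\SS f(p_0,z_0)+O(\delta)\|z_0\|$ by Lemma \ref{lemOp}(a), and $\SS f\leq\SS\varphi$.
\end{proof}

\section{Accuracy and speed}\label{secSpeed}

Call a problem \emph{rational} if each law of $(P',W)$ is a finite list of outcomes and all probabilities, matrices and rewards are rational. Let $b$ be the length of its binary description, including any starting state. The bounds $H$ and $D$ are supplied as integers.

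\begin{theorem}\label{thmMain}
Fix $d$. Let Assumptions \ref{assH}, \ref{assL} and \ref{assD} hold, and let $0<\varepsilon<1$. With
\[
m=O\Bigg(\bigg(\frac{1+D}{\varepsilon}\,\log^{3/2}\frac{2H(1+D)}{\varepsilon}\bigg)^{d-1}\Bigg),
\]
the programs of Section \ref{secApprox} yield:
\begin{itemize}
\item for each mode, a maximum $\widehat v(p,\cdot)$ of $m$ linear functions such that
\[
\widehat v(p,z)-\varepsilon\|z\|\leq v^*(p,z)\leq\widehat v(p,z)+\varepsilon\|z\|,\qquad z\in\RR^d;
\]
\item for a given starting state, a randomized policy with $v^\pi(p_0,z_0)\geq v^*(p_0,z_0)-\varepsilon\|z_0\|$.
\end{itemize}
For a rational problem, $\widehat v$ and the multipliers that specify $\pi$ are computed deterministically in time polynomial in $b$, $\log H$, $D$ and $1/\varepsilon$.
\end{theorem}

\begin{proof}
Let $1/\delta$ be an integer of order $C(1+D)/\varepsilon$ with $C$ large. Then \eqref{size} bounds $m$. Theorems \ref{thmLower} and \ref{thmUpper} give the policy, and also give $|\ell(p,x)-v^*(p,x)|\leq\varepsilon\|x\|/4$ at each grid point.

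For each $(p,x)$, use a further linear program to find $s_{p,x}\in[-1,1]^d$ with
\[
\ip{s_{p,x}}{x}\geq\ell(p,x)-\tfrac{\varepsilon}{4}\|x\|,\qquad\ip{s_{p,x}}{x'}\leq\ell(p,x')+\tfrac{\varepsilon}{4}\|x'\|\quad\text{for all }x'\in\GGG^{(m)}.
\]
A subgradient of $v^*(p,\cdot)$ at $x$ is feasible. The function $\widehat v(p,z)=\max_x\ip{s_{p,x}}{z}$ is within $\varepsilon\|z\|/2$ of $v^*$ on the grid. Both functions are positively homogeneous and $1$-Lipschitz, and every $z$ lies within $O(\delta)\|z\|$ of a non-negative multiple of a grid point. This proves the bound on $\RR^d$.

For the running time, take $\kappa$ rational. Since $e^h=1+1/n$, the grid points are rational and have polynomial length. The weights of $\SS$ are needed at polynomially many rational points $z$. Truncating the Gaussian sums to $|V_i|\leq C\log(1/\eta)$ leaves polynomially many terms. Non-negative rational weights with total error at most $\eta\|z\|$ can thus be found in polynomial time.

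The proofs of Theorems \ref{thmFeasible}, \ref{thmLower} and \ref{thmUpper} either use the positivity of $\SS$ or apply it to functions bounded by $d$ on the grid. Rounding therefore adds only error terms of the order already allowed. The resulting linear programs and their duals are rational and of polynomial size, so they can be solved in polynomial time.
\end{proof}

\subsection{Problems without discounting}\label{secStop}

\begin{defn}
A \emph{positive stopping problem} is a rational problem in which the matrices are non-negative and $\EE\|Wz\|\leq\|z\|$. Each pair $(p,a)$ is either continuing, with $c_{p,a}=0$, or terminal, with $W=0$ and $c_{p,a}\in[-1,1]^d$. Every mode has a terminal action with zero reward.
\end{defn}

There may be many continuing actions, and Assumption \ref{assH} is not required. If $\zeta$ is the time of the first terminal action, the total reward is $\EE[\ip{c_{P_\zeta,a_\zeta}}{Z_\zeta};\zeta<\infty]$. Since $\|Z_t\|$ is a supermartingale, this is well defined and Assumption \ref{assL} holds.

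\begin{theorem}\label{thmStop}
Fix $d$. For a positive stopping problem satisfying Assumption \ref{assD}, bounding functions and a policy with the accuracy of Theorem \ref{thmMain}, valid for non-negative starting vectors, can be computed in time polynomial in $b$, $D$ and $1/\varepsilon$.
\end{theorem}

\begin{proof}
Let $v^\gamma$ be the value when all matrices are multiplied by $\gamma<1$. That problem has $H=\lceil1/(1-\gamma)\rceil$ and the same $D$. Any of its policies earns the same reward in the original problem if it quits with probability $1-\gamma$ after each step. So $v^\gamma\leq v^*$, and dominated convergence gives $v^\gamma\to v^*$ as $\gamma\to1$. By Theorem \ref{thmMain} and a rescaling of $\varepsilon$, it suffices to find $\gamma$ such that $v^*\leq v^\gamma+3\varepsilon\|z\|$ for $z\geq0$ and $\log H$ is polynomially bounded.

Put $B=2^{Cb^2}$ with $C$ large, and let
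\[
\theta_j=\frac1d\Big(\frac{\varepsilon}{B(1+D)}\Big)^{j-1},\qquad j=1,\dots,d.
\]

1) \emph{Small coordinates can be discarded.} To trim a vector $z\geq0$, find the first $j$, if any, for which its $j$th largest coordinate is below $\theta_j\|z\|$. Set that coordinate and all those ranked after it to zero. If this changes $z$, call it a trim of level $j$. Then $j\geq2$, the mass removed is at most $d\theta_j\|z\|$, and $j-1$ coordinates remain. Trimming is positively homogeneous and idempotent. In a trimmed vector with $s$ non-zero coordinates, each of them is at least $\theta_s$ times the norm.

Under any policy, let $\widetilde Z_t$ be the process that is trimmed at the start and after each step. Then $0\leq\widetilde Z_t\leq Z_t$. Define the \emph{weight} of a class of steps as
\[
\sum_{t\geq0}\EE\big[\|\widetilde Z_t\|;\ \text{step }t\text{ is in the class}\big].
\]
Call a continuing step \emph{leaky} if some possible $W$ has a non-zero off-diagonal entry in a column where $\widetilde Z_t$ is non-zero. Non-zero probabilities and entries are at least $2^{-b}$. So a leaky step from a vector with at most $s$ non-zero coordinates has turnover at least $4^{-b}\theta_s\|\widetilde Z_t\|$. By Assumption \ref{assD}, these steps have weight at most
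\begin{equation}\label{leaky}
4^bD\|z\|/\theta_s.
\end{equation}

Between two trims of level $j$, the number of non-zero coordinates must rise from at most $j-1$ to at least $j$. Each trim of level $j$, except the first, is therefore the earliest one to follow some leaky step from a vector with at most $j-1$ non-zero coordinates. The norm is a supermartingale, so optional stopping bounds the expected mass removed by
\[
\sum_{j=2}^dd\theta_j\big(1+4^bD/\theta_{j-1}\big)\|z\|\leq\varepsilon\|z\|.
\]
By Assumption \ref{assL}, trimming changes the reward of any policy by at most $\varepsilon\|z\|$, for any discount factor.

2) \emph{Few steps change the direction.} Call a continuing step that is not leaky \emph{informative} if some possible $W$ has $W_{ii}\neq W_{jj}$ for two coordinates where $\widetilde Z_t$ is non-zero. For that pair,
\[
\EE\sqrt{W_{ii}W_{jj}}\leq1-\tfrac12\EE\big(\sqrt{W_{ii}}-\sqrt{W_{jj}}\big)^2\leq1-1/B.
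\]
Consider $\Phi(z)=\sum_{i<j}\sqrt{z_iz_j}\leq d\|z\|$. In conditional expectation, a leaky step raises $\Phi(\widetilde Z_t)$ by at most $d\|\widetilde Z_t\|$. No other step raises it, and an informative step lowers it by at least $\theta_d\|\widetilde Z_t\|/B$. With \eqref{leaky}, the informative steps have weight at most
\begin{equation}\label{informative}
dB\theta_d^{-1}\big(1+4^bD/\theta_d\big)\|z\|.
\end{equation}

3) \emph{Little time is needed in between.} Call the remaining continuing steps \emph{neutral}. Each multiplies $\widetilde Z_t$ by a scalar. Fix $\gamma'<1$. The trimmed problem with discount $\gamma'$ has a contracting, positively homogeneous Bellman operator. It therefore has an optimal deterministic policy $\pi$ that depends only on the mode and the direction of $\widetilde Z_t$. Call a state \emph{live} if, from it, $\pi$ has a positive probability of taking a terminal action at a non-zero vector.

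During a run of neutral steps the direction is fixed. Multiplying each probability by the corresponding scalar makes the mode a substochastic Markov chain whose non-zero entries are at least $4^{-b}$. From a live state, a step that is not neutral can be reached within $|\PPP|$ transitions. So the expected sum of the norms over the live steps of a run is at most $|\PPP|4^{b|\PPP|}\leq B$ times the norm at its start.

Runs start at time zero or just after a leaky or informative step. By \eqref{leaky} and \eqref{informative}, all live continuing steps together have weight at most $N\|z\|$, where $N=(B(1+D)/\varepsilon)^{O(1)}$ is explicit and does not depend on $\gamma'$. Optional stopping now gives
\[
\EE\big[\zeta\|\widetilde Z_\zeta\|;\zeta<\infty\big]=\sum_{t\geq0}\EE\big[\|\widetilde Z_\zeta\|;t<\zeta<\infty\big]\leq N\|z\|.
\]
Choose $1/(1-\gamma)=\lceil N/\varepsilon\rceil$. If $\gamma'>\gamma$, then $(\gamma')^\zeta-\gamma^\zeta\leq(1-\gamma)\zeta$. So lowering the discount factor to $\gamma$ changes the trimmed reward of $\pi$ by at most $\varepsilon\|z\|$. Using part 1) twice gives $v^{\gamma'}\leq v^\gamma+3\varepsilon\|z\|$. Let $\gamma'\to1$.
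\end{proof}

\subsection{Limits}

\begin{theorem}\label{thmHard}
Unless $\mathrm{P}=\mathrm{NP}$, no algorithm approximates $v^*(p_0,z_0)$ within $\varepsilon\|z_0\|$ for all rational problems satisfying Assumptions \ref{assH}, \ref{assL} and \ref{assD} in time polynomial in:
\begin{itemize}
\item $b$, $\log H$ and $\log(1+D)$, even for $d=2$ and $\varepsilon=1/4$;
\item $b$, $H$ and $\log(1/\varepsilon)$, even for $d=2$ and $D=0$;
\item $b$, $H$, $d$ and $1/\varepsilon$, even for $D=0$.
\end{itemize}
\end{theorem}

\begin{proof}
Take an instance $n_1,\dots,n_k$ of the partition problem with sum $N$, and put $t_i=n_i/N$. A signed sum $s=\sum_i\pm t_i$ is either zero or satisfies $1/N\leq|s|\leq1$. In the first two reductions, the modes $1,\dots,k+1$ are visited in order and the action in mode $i\leq k$ chooses the $i$th sign.

1) Let $q=1/(100N^2)$. In mode $i$, apply a rational Euclidean contraction within $q/(20k)$ of the rotation by $\pm t_i$ in operator norm. In mode $k+1$, pay $qz_1$, apply $(1-q)\operatorname{diag}(1,0)$ and return to mode $1$. The assumptions hold with $H=D=2(k+1)/q$. Start from $(1,0)$. The first $k$ steps of a round multiply the first coordinate by a number within $q/20$ of $\cos s$. If $s=0$ is possible, the value exceeds $0.9$. Otherwise each such number has modulus at most $1-30q$, and the value is at most $1/30$.

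2) In mode $i$, apply $\operatorname{diag}(e^{-2t_i},1)$ or $\operatorname{diag}(1,e^{-2t_i})$. In mode $k+1$, pay $-z_1-z_2$ and terminate. From $(1,1)$ the reward is $-2e^{-1}\cosh s$. The two cases are separated by at least $1/(eN^2)$, and half of this gap survives rounding the entries to polynomially many bits.

3) Given a formula in conjunctive normal form, use a coordinate for each clause and a mode for each variable. The action assigns the variable and sets the coordinates of the satisfied clauses to zero. At the end pay $-\sum_jz_j$. From $(1,\dots,1)$ the value is zero if the formula is satisfiable and at most $-1$ otherwise. Take $\varepsilon=1/(3d)$.
\end{proof}

\section{Applications}\label{secApp}

\subsection{Bermudan put option}

Let the coordinates be the discounted strike and the discounted asset price. Exercise pays $z_1-z_2$, and waiting multiplies the state by a non-negative diagonal matrix whose entries have mean at most one. So Assumption \ref{assL} holds and $D=0$. The same is true for a basket of $d-1$ assets, and the return distribution may depend on a regime and on the action. At a fixed accuracy, the put of \cite{yee} with $T\geq2$ exercise dates therefore needs only $O(\log^{3/2}T)$ grid points per date.

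The tangent and interpolation bounds of \cite{yee} are valid because each approximation lies on one side of the Bellman operator. In the perpetual problem, no stationary piecewise linear bound of this kind can be as small, wherever its pieces are placed.

\begin{theorem}\label{thmPut}
Let $0<\sigma\leq1/10$. Suppose the price $s$ is multiplied by $1\pm\sigma$ with equal probabilities, the payoff is $(1-s)^+$, and the discount factor is $\gamma=1-\sigma^2$, so that $H=\sigma^{-2}$. Let $\mathcal T$ be the Bellman operator. If a convex piecewise linear function $u$ is within $1/200$ of the value on $[1,3]$ and satisfies $u\leq\mathcal Tu$ or $u\geq\mathcal Tu$, then $u$ has at least $\sqrt H/20$ pieces.
\end{theorem}

\begin{proof}
The process $\gamma^t/s_t$ is a martingale and $(1-s)^+\leq1/(4s)$, so the value is at most $1/(4s)$. At the first time the price is at most $1/2$, it satisfies $s(1-s)\geq(1-\sigma^2)/4$. The martingale is bounded until then and tends to zero if that time never comes. Stopping there earns at least $(1-\sigma^2)/(4s)$ from any $s\geq1$. Hence $|u(s)-1/(4s)|\leq3/400$ on $[1,3]$.

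Suppose $u\leq\mathcal Tu$. If $u$ were linear on $[s(1-\sigma),s(1+\sigma)]$ for some $s\in[1,3]$, then $0<u(s)\leq\gamma u(s)$, which is impossible. So each of these intervals, of length at most $6\sigma$, contains a kink. This gives the claim.

Suppose $u\geq\mathcal Tu$. At a kink in $(1,3)$ where the slope jumps by $J$, convexity gives $\gamma(u+J\sigma/2)\leq u$, so $J\leq\sigma$. These jumps sum to at least $u(1)-2u(2)+u(3)\geq1/20$.
\end{proof}

\subsection{Partial observation}

Consider a process with a hidden state in $\{1,\dots,d\}$ and a visible mode. The numbers of modes, actions and observations are unrestricted, and the data are rational.

\begin{theorem}\label{thmPomdp}
Suppose that, under every policy and from every initial state, the expected number of changes of the hidden state is at most a given integer $D$. Then the supremum of the probability of ever reaching a given set of modes, from a given prior, can be computed to any additive accuracy $\varepsilon$. For fixed $d$, the time is polynomial in $b$, $D$ and $1/\varepsilon$.

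The same holds for the optimal discounted reward, with $\gamma$ written in binary, if the running rewards are bounded in modulus by $1-\gamma$ and any terminal reward by $1$.
\end{theorem}

\begin{proof}
Let $q(j,k\mid i,p,a)$ be the probability of moving from hidden state $i$ to hidden state $j$ and making observation $k\in\{1,\dots,K\}$. The observation includes the next mode. Draw $k$ uniformly and put $W_{ji}=Kq(j,k\mid i,p,a)$. A policy can regenerate $k$ from the mode and the matrix by private randomization.

Start $Z_t$ at the prior. For an event $E$ of the history up to time $t$, induction shows that $\EE[Z_{t,i};E]$ is the probability, in the original process, that $E$ occurs and the hidden state is $i$. So the rewards of the two models agree, and the total turnover is the expected number of changes. Assumption \ref{assD} for signed $z$ follows by comparison with $(|z_1|,\dots,|z_d|)$.

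Reachability is a positive stopping problem with terminal reward vector $(1,\dots,1)$ in the target modes, so Theorem \ref{thmStop} applies. In the discounted case, multiply $W$ by $\gamma$, halve the rewards and use Theorem \ref{thmMain}. All the constants can be computed from $d$, so the algorithm exists in every dimension.
\end{proof}

If the hidden state can only move forward in a fixed order, then $D\leq d-1$. This covers models of change detection and of deterioration without repair. A static hidden state, as in sequential testing or a multiple-environment process, has $D=0$.

Posterior-deterministic processes are also covered. There the next hidden state is determined by the current state, the action and the observation. Label the coordinates by the initial hidden state, and record in the mode where each surviving label now sits. When labels meet, merge them into the smallest. Then $D\leq d-1$, and the number of modes grows by a factor of at most $(d+1)^d$.

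\section{Conclusion}

For linear dynamics in a fixed dimension, with piecewise linear convex rewards and $1$-Lipschitz value functions, the polynomial cost of a long horizon can be replaced by a polynomial cost in the turnover. For positive stopping problems, a bound on the turnover is enough even without discounting.

The results do not cover the nonlinear transition functions allowed in \cite{yee}, and they give no gain when the turnover is comparable to the horizon. The degree of the running time grows with $d$. The policy uses a real-valued offset and Gaussian draws, and the stated running times concern computing its multipliers. No numerical experiments are reported, and the conditioning of the linear programs in floating point arithmetic remains to be studied.

\begin{thebibliography}{99}

\bibitem{asadi} A.~Asadi, K.~Chatterjee, D.~Lurie, and R.~Saona, \emph{Revealing POMDPs: qualitative and quantitative analysis for parity objectives}, arXiv:2511.13134.

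\bibitem{bordais} B.~Bordais and J.-F.~Raskin, \emph{Multi-environment MDPs with prior and universal semantics}, preprint, 2026.

\bibitem{chatterjee} K.~Chatterjee, L.~Doyen, J.-F.~Raskin, and O.~Sankur, \emph{The value problem for multiple-environment MDPs with parity objective}, ICALP, 2025.

\bibitem{defarias} D.~P.~de Farias and B.~Van Roy, \emph{The linear programming approach to approximate dynamic programming}, Oper. Res. \textbf{51} (2003), 850--865.

\bibitem{fijalkow} N.~Fijalkow, A.~Ghosh, R.~Kniazev, G.~A.~P\'erez, and P.~Vandenhove, \emph{Computing the reachability value of posterior-deterministic POMDPs}, preprint, 2026.

\bibitem{hlr} O.~Hern\'andez-Lerma and W.~Runggaldier, \emph{Monotone approximations for convex stochastic control problems}, J. Math. Systems Estim. Control \textbf{4} (1994), 99--140.

\bibitem{hinz} J.~Hinz, \emph{Optimal stochastic switching under convexity assumptions}, SIAM J. Control Optim. \textbf{52} (2014), 164--188.

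\bibitem{krylov} N.~V.~Krylov, \emph{On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients}, Probab. Theory Related Fields \textbf{117} (2000), 1--16.

\bibitem{krylov2} N.~V.~Krylov, \emph{On Shige Peng's central limit theorem}, arXiv:1806.11238.

\bibitem{lan} G.~Lan, \emph{Complexity of stochastic dual dynamic programming}, arXiv:1912.07702.

\bibitem{lovejoy} W.~S.~Lovejoy, \emph{Computationally feasible bounds for partially observed Markov decision processes}, Oper. Res. \textbf{39} (1991), 162--175.

\bibitem{madani} O.~Madani, S.~Hanks, and A.~Condon, \emph{On the undecidability of probabilistic planning and related stochastic optimization problems}, Artificial Intelligence \textbf{147} (2003), 5--34.

\bibitem{peikert} C.~Peikert, \emph{An efficient and parallel Gaussian sampler for lattices}, CRYPTO, 2010.

\bibitem{pomatto} L.~Pomatto, P.~Strack, and O.~Tamuz, \emph{Stochastic dominance under independent noise}, J. Polit. Econ. \textbf{128} (2020), 1877--1900.

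\bibitem{raskin} J.-F.~Raskin and O.~Sankur, \emph{Multiple-environment Markov decision processes}, FSTTCS, 2014.

\bibitem{regev} O.~Regev, \emph{On lattices, learning with errors, random linear codes, and cryptography}, J. ACM \textbf{56} (2009), article 34.

\bibitem{rogers} L.~C.~G.~Rogers and J.~W.~Pitman, \emph{Markov functions}, Ann. Probab. \textbf{9} (1981), 573--582.

\bibitem{schweitzer} P.~J.~Schweitzer and A.~Seidmann, \emph{Generalized polynomial approximations in Markovian decision processes}, J. Math. Anal. Appl. \textbf{110} (1985), 568--582.

\bibitem{smallwood} R.~D.~Smallwood and E.~J.~Sondik, \emph{The optimal control of partially observable Markov processes over a finite horizon}, Oper. Res. \textbf{21} (1973), 1071--1088.

\bibitem{yee} J.~Yee, \emph{Convex function approximations for Markov decision processes}, arXiv:1712.00970.

\bibitem{yee2} J.~Yee, \emph{Value iteration for approximate dynamic programming under convexity}, arXiv:1802.07243.

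\bibitem{zhangsun} S.~Zhang and X.~A.~Sun, \emph{Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization}, arXiv:1912.13278.

\end{thebibliography}

\end{document}
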